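# Learning Deterministically Recognizable Tree Series without Inverses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maletti showed that minimal deterministic weighted tree automata over a commutative semifield can be learned from coefficient and equivalence queries in time $O(sm^2nr)$. We remove the assumption that weights are invertible. Polynomially many queries suffice over every cancellative commutative semiring and every commutative Noetherian ring, and all hypotheses are deterministic automata over the given semiring. If the semiring is cancellative and has greatest common divisors, then a minimal automaton is learned in time $O(m^2nr+ms)$. For semifields this drops to $O(m(n+s))$. On the other hand, a single irreducible element that is not prime makes minimization over a cancellative semiring NP-hard. Among Noetherian domains, unique factorization is thus the dividing line.

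## 1 Introduction

We study the exact learning of deterministically recognizable tree series whose coefficients need not have inverses. A tree series $\psi\colon T_\Sigma\to A$ assigns an element of a commutative semiring $A$ to each tree. Counts in $\mathbb N$, nonnegative costs, polynomials, and residues modulo a composite number are typical coefficients, and none of these structures is a semifield.

We use Angluin's minimally adequate teacher [1] in its weighted form [11]. A *coefficient query* returns $\psi(t)$ for a chosen tree $t$. An *equivalence query* submits a deterministic weighted tree automaton (dwta) over $A$, and the teacher either approves it or names a tree on which it errs.

Drewes and Vogler [11], building on [9], learned all-accepting dwta over commutative semifields. Maletti [16] extended this to all dwta over commutative semifields. His learner returns a minimal dwta in time $O(sm^2nr)$. Here $n$ and $m$ count its states and transitions, $r$ is the maximal rank, and $s$ is the size of the largest counterexample. The later learners of Drewes, Högberg, and Maletti [10] and, for strings, of Pasti et al. [18] also work over semifields. Nondeterministic weighted tree automata have been learned over fields [13, 17].

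More is known for strings. Aristote [2] learns deterministic transducers over monoids in which minimal transducers exist and are unique, using greatest common divisors (gcds) and a chain condition. Nondeterministic string automata can be learned over principal ideal domains [7, 15] and number rings [3]. These last algorithms form linear combinations of states and do not produce deterministic automata.

Without inverses, a series need not have a canonical minimal dwta. Moreover, a dwta that fits the observations over a larger structure may have no equivalent dwta over $A$, and then it cannot be shown to the teacher. We overcome both difficulties and prove the following.

- Suppose that the multiplicative monoid of $A$ embeds into a monoid of finite *breadth* $d$ (Definition 1). Then $(mr)^{O(d+1)}\log s$ queries suffice to learn a minimal dwta over $A$ (Theorem 15). This covers all cancellative semirings (with $d=0$), all Noetherian rings, and all finite semirings.
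- If $A$ is cancellative and has gcds, then a minimal dwta is learned in time $O(m^2nr+ms)$. For semifields the time is $O(m(n+s))$ (Theorem 16). As in [16], queries and weight operations have unit cost. No chain condition is needed, and the bounds do not depend on the weights.
- These results have matching limitations. Minimization is NP-hard over every cancellative semiring with an irreducible element that is not prime (Theorem 17). Over a certain Noetherian domain, learning even a nonminimal dwta takes exponential time unconditionally (Theorem 19). The exponent in the query bound must grow linearly with $d$ (Proposition 20).

Several ingredients are borrowed. The plan of learning over a larger structure and converting each hypothesis or refuting it is due to Buna-Marginean et al. [7], who pass from $\mathbb Q$ to $\mathbb Z$; see also [3]. We use the binary search of Rivest and Schapire [19] and witnesses of inequivalence in the style of [20]. These two devices account for the speed-up over semifields. The main new steps are the treatment of zero divisors and the two conversions, which preserve determinism (Lemmata 12 and 13). Eisner [12] showed that minimization of deterministic string automata is NP-complete for suitably chosen weights. Theorem 17 shows that for trees the hardness occurs in every Noetherian domain without unique factorization.

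Sections 2 and 3 introduce weights and automata. Section 4 develops the learner, and Sect. 5 traces a run. Section 6 proves the upper bounds and Sect. 7 the lower bounds.

## 2 Preliminaries

Let $\Sigma$ be a ranked alphabet with ranks at most $r$, where $r\ge2$. The sets of trees and contexts are $T_\Sigma$ and $C_\Sigma$. A context $c$ has exactly one hole $\Box$, and $c[t]$ results from filling it with $t$. The *size* of a tree is its number of nodes, and its *height* is the number of nodes on a longest path. For a set $E$, let $\Sigma(E)$ consist of all $\sigma(e_1,\dots,e_k)$ with $\sigma$ of rank $k$ and $e_i\in E$. A *dag* is a representation of a tree in which subtrees may be shared. Its size counts nodes and edges.

Throughout, a *monoid* is commutative, is written multiplicatively, and has an absorbing element $0\ne1$. Submonoids contain $0$ and $1$. Deterministic automata make no use of addition, so we identify a commutative semiring with its multiplicative monoid. Two elements of a monoid are *associated* if they divide each other. This relation is a congruence.

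A monoid $A$ is *cancellative* if $ab=ab'$ and $a\neq0$ imply $b=b'$. It is then a submonoid of its monoid of fractions $K$, in which every nonzero element is invertible. We call $A$ a *gcd monoid* if it is cancellative and any two nonzero elements have a gcd. Examples are semifields, $\mathbb N$, all unique factorization domains, $(\mathbb N\cup\{\infty\},\min,+)$, and $([0,1],\max,\cdot)$.

We use the following standard facts on gcd monoids. If divisibility on $K\setminus\{0\}$ is defined by $y/x\in A$, then gcds extend to $K\setminus\{0\}$. Every fraction can be written in lowest terms. An element coprime to $a$ and to $b$ is coprime to $ab$. In particular, if $w\in K\setminus A$, then no positive power of $w$ lies in $A$.

The name of the next notion is taken from lattice theory.

**Definition 1.** A monoid has *breadth at most $d$* if every nonzero product $a_1\cdots a_k$ is associated with a product of at most $d$ of its factors.

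Breadth $0$ means that all nonzero elements are invertible, which is the setting of [16].

**Proposition 2.** *A commutative semiring $A$ is a submonoid of a monoid of finite breadth in each of these cases: (i) $A$ is cancellative; (ii) $A$ is a subsemiring of a commutative Noetherian ring; (iii) the multiplicative monoid of $A$ is finitely generated. In case (i) the breadth can be taken to be $0$.*

*Proof.* For (i), take the monoid of fractions.

For (ii), let $R$ be the ring and $0=\mathfrak q_1\cap\dots\cap\mathfrak q_l$ a primary decomposition (see [4, Chapters 7 and 8]). All zero divisors of $R/\mathfrak q_i$ are nilpotent. Hence this ring embeds into its localization at its nilradical, which is Noetherian of dimension zero and thus Artinian. So $R$ embeds into an Artinian ring $K$, whose length $d$ is finite. Read a product in $K$ from left to right, and discard each factor that does not change the ideal generated by the product so far. At most $d$ factors remain.

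For (iii), the monoid embeds into the algebra $\mathbb Q[A]$ modulo the ideal spanned by the zero of $A$. This algebra is finitely generated and hence Noetherian, so the argument for (ii) applies. □

## 3 Weighted Tree Automata

We use automata with final weights, which include those with final states. Over semifields the two models are interchangeable, as we recall after Theorem 16.

**Definition 3 (cf. [6] and [16, Definition 1]).** A *dwta* over a monoid $K$ is a tuple $M=(Q,\delta,\mu,F)$. It consists of a finite set $Q$ of states, a partial map $\delta$ from $\Sigma(Q)$ to $Q$, a weight $\mu(u)\in K$ for each *transition* $u\in\operatorname{dom}\delta$, and final weights $F\colon Q\to K$.

Bottom-up evaluation assigns to a tree $t$ at most one state $\delta(t)$. If this state exists, let $h(t)$ be the product of the weights of the transitions at all nodes of $t$, and put $S(M)(t)=h(t)F(\delta(t))$. Otherwise put $S(M)(t)=0$. We say that $M$ *recognizes* $S(M)$. It is *minimal* if no dwta over the same monoid recognizes $S(M)$ with fewer states.

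*Example 4.* Let $\alpha$ be nullary and $\sigma$ binary. Over $\mathbb N$, let $\psi(\alpha)=4$ and $\psi(t)=2$ for $t\ne\alpha$. A dwta for $\psi$ has two states with final weights $4$ and $2$, and five transitions of weight $1$. ∎

The *residual* of a series $\psi$ at $t$ is the map $\psi_t$ on $C_\Sigma$ given by $\psi_t(c)=\psi(c[t])$. The tree $t$ is *live* if $\psi_t\ne0$. If $\psi=S(M)$, then every state $q$ has a map $\rho_q\colon C_\Sigma\to K$ such that
$$\psi_t=h(t)\,\rho_{\delta(t)}\ \text{ if $\delta(t)$ is defined,}\qquad \psi_t=0\ \text{ otherwise.}\tag{1}$$
For every series $\psi$ and context $c$,
$$\psi_u=a\psi_t\quad\text{implies}\quad\psi_{c[u]}=a\psi_{c[t]}.\tag{2}$$

Given invertible elements $g(q)$ for $q\in Q$, we can *rescale* $M$ (this is weight pushing [12, 14]). The transition $u=\sigma(q_1,\dots,q_k)$ receives the weight $\mu(u)g(q_1)\cdots g(q_k)/g(\delta(u))$, and $q$ receives the final weight $g(q)F(q)$. This divides $h(t)$ by $g(\delta(t))$ and preserves $S(M)$.

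We need two pumping statements.

**Lemma 5.** *Let $\psi$ be recognized by a dwta over $A$ with $n\ge1$ states. Let $t_0,\dots,t_n$ be trees, each a subtree of the next. Then $\psi_{t_j}\in A\psi_{t_i}$ for some $i<j$.*

*Proof.* If $\delta(t_n)$ is undefined, then $\psi_{t_n}=0\cdot\psi_{t_0}$. Otherwise $\delta(t_i)=\delta(t_j)$ for some $i<j$. Since $h(t_j)\in A\,h(t_i)$, the claim follows from (1). □

**Lemma 6.** *Let $\varphi$ be recognized by a dwta over $K$ with $N$ states, and let $a\in K$. If $\varphi_u\ne a\varphi_t$, then the two maps differ on a context of height at most $4(N+1)^2$.*

*Proof.* Make $\delta$ total by adding a sink of final weight $0$. Let $c$ be a smallest context on which the maps differ. Label each node of $c$ with its state in $c[u]$, its state in $c[t]$, and a bit that says whether its subtree contains the hole.

If $c$ is higher than claimed, then three nodes on one path have the same label. They delimit two segments, and deleting either or both gives a smaller context. The values of $\varphi_u$ with no segment, only the first, only the second, and both retained have the form $b$, $bv$, $bw$, $bvw$. Those of $a\varphi_t$ have the form $b'$, $b'v'$, $b'w'$, $b'v'w'$. Minimality gives $b=b'$, $bv=bv'$, and $bw=bw'$. Hence $bvw=bv'w=bv'w'$, contrary to the choice of $c$. □

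## 4 Learning Algorithm

Let $A$ be a submonoid of a monoid $K$ of breadth at most $d$. Fix a series $\psi\neq0$ and a dwta over $A$ that recognizes it, called the *target*. (The zero series is settled by the first equivalence query.) The target has $n$ states, all reachable, and $m\ge n$ transitions. The learner knows neither number. We put
$$\kappa=(m+n+1)^d,\qquad \bar n=n\kappa,\qquad \bar m=m\kappa^r.$$
For $d=0$ these are $1$, $n$, and $m$.

**Definition 7 (cf. [5] and [16, Definition 7]).** For $C\subseteq C_\Sigma$, write $t\equiv_Cu$ if there are $a,b\in K$ such that $\psi_t=a\psi_u$ and $\psi_u=b\psi_t$ on $C$. Otherwise $C$ *separates* $t$ and $u$.

Each $\equiv_C$ is an equivalence relation.

**Lemma 8.** *The nonzero coefficients of $\psi$ fall into at most $\kappa$ classes of associates in $K$. If $E$ is a set of live trees any two of which can be separated, then $|E|\le\bar n$, and $\Sigma(E)$ contains at most $\bar m$ live trees.*

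*Proof.* Each nonzero coefficient, and each nonzero value $h(t)$ of the target, is a product of weights taken from a set of at most $m+n$. It is associated with a product of at most $d$ of them, and there are at most $\kappa$ such products.

By (1), live trees with the same target state and associated values of $h$ cannot be separated. So an element of $E$ is determined by its state and the class of its weight. A live tree $\sigma(e_1,\dots,e_k)$ is then determined by the target transition at its root and the classes of the $h(e_i)$. □

**Definition 9 (cf. [16, Definition 8]).** A *table* consists of finite sets of trees $E\subseteq T\subseteq\Sigma(E)$ with the following data.

1. Each $u\in T$ has a context $z_u$ with $\psi_u(z_u)\ne0$.
2. Each $u\in T\setminus E$ has a tree $\delta(u)\in E$, a finite set $C_u\ni z_u$ of contexts, and a weight $\mu(u)\in K$. They satisfy $u\equiv_{C_u}\delta(u)$, and $\psi_u=\mu(u)\psi_{\delta(u)}$ on $C_u$. For $u\in E$ we set $\delta(u)=u$ and $\mu(u)=1$.
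3. For each $u\in T$ and $e\in E\setminus\{\delta(u)\}$, a finite set $W(u,e)$ separates $u$ and $e$.

A table defines the dwta $H=(E,\delta,\mu,\psi|_E)$ over $K$ with transition set $T$. For the rest of this section, $\delta$ and $h$ refer to $H$. The set $E$ is closed under subtrees, so each tree $e\in E$ reaches the state $e$ with $h(e)=1$.

A *conflict* is a pair $(c,t)$ of a context and a tree such that either

- $\delta(t)$ is undefined and $\psi(c[t])\ne0$, or
- $\delta(t)$ is defined and $\psi(c[t])\ne h(t)\,\psi(c[\delta(t)])$.

Thus $S(H)(t)\neq\psi(t)$ if and only if $(\Box,t)$ is a conflict. Algorithm 1 shows the main loop. Its function REALIZE must return either a dwta over $A$ that recognizes $S(H)$, or a conflict.

**Algorithm 1** Learn a dwta over $A$ for $\psi$

```
1: E ← ∅; T ← ∅
2: loop
3:    X ← REALIZE(H)
4:    if X is a dwta then
5:       submit X; if it is approved, return X
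6:       X ← (□, t), where t is the counterexample
7:    EXTEND(X)
```

We first shrink a conflict to a single transition.

**Lemma 10 (cf. [19]).** *From a conflict $(c,t)$ one can obtain a conflict $(c',u)$ with $u\in\Sigma(E)$. This takes $O(\operatorname{height}(t)\log r)$ coefficient queries by one method, and $O(1+\log\operatorname{size}(t))$ by another. If the resulting $u$ is not in $T$, then $\delta(t)$ is undefined and only $O(1)$ queries were asked.*

*Proof.* If $\delta(t)$ is undefined, pass to a minimal subtree on which $\delta$ is undefined, and absorb the rest of $t$ into $c$. Now $t=\sigma(t_1,\dots,t_k)$ and all $e_i=\delta(t_i)$ exist. Put $u=\sigma(e_1,\dots,e_k)$ and
$$f_j=h(t_1)\cdots h(t_j)\,\psi\big(c[\sigma(e_1,\dots,e_j,t_{j+1},\dots,t_k)]\big)\qquad(0\le j\le k).$$
Let $f_{k+1}=h(t)\psi(c[\delta(t)])$ if $u\in T$, and $f_{k+1}=0$ otherwise. We have $f_0\ne f_{k+1}$.

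If $f_k\ne f_{k+1}$, then $(c,u)$ is a conflict. Otherwise binary search finds $1\le j\le k$ with $f_{j-1}\ne f_j$. Then $t_j$ forms a conflict with the context $c[\sigma(e_1,\dots,e_{j-1},\Box,t_{j+1},\dots,t_k)]$. Neither step needs cancellation, since an equality would survive multiplication by the common factors. Repeating this descent is the first method.

For the second method, one descent step lets us assume that $\delta(t)$ is defined. Visit the $l$ nodes of $t$ in postorder. The current subtree at the $i$th node is some $u_i\in T$, and we replace it by $\delta(u_i)$. Let $t^{(i)}$ be the tree after $i$ replacements. The values $\mu(u_1)\cdots\mu(u_i)\psi(c[t^{(i)}])$ differ for $i=0$ and $i=l$. Binary search finds an $i$ such that the values for $i-1$ and $i$ differ. Then $u_i$ forms a conflict with its context in $c[t^{(i-1)}]$. □

Algorithm 2 uses the following step, called FIT$(u)$. If $u\equiv_{C_u}\delta(u)$, it chooses $\mu(u)$ as required by Definition 9. Otherwise it sets $W(u,\delta(u))=C_u$ and makes $\delta(u)$ undefined.

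**Algorithm 2** The EXTEND function

Require: a table and a conflict
Ensure: the updated data form a table

```
 1: obtain a conflict (c, u) with u ∈ Σ(E) by Lemma 10
 2: if u ∉ T then T ← T ∪ {u}; z_u ← c          {δ(u) is undefined}
 3: else C_u ← C_u ∪ {c}; FIT(u)
 4: loop
 5:    while some u ∈ T \ E has not met some e ∈ E do   {u now meets e}
 6:       if δ(u) is defined and W(e, δ(u)) separates u and e then
 7:          W(u, e) ← W(e, δ(u))
 8:       else
 9:          if δ(u) is defined then W(u, δ(u)) ← W(e, δ(u))
10:          δ(u) ← e; C_u ← {z_u}; FIT(u)
11:    if δ is defined on all of T then return
12:    pick u with δ(u) undefined; W(e, u) ← W(u, e) for all e ∈ E
13:    E ← E ∪ {u}; δ(u) ← u; μ(u) ← 1; query ψ(u)
```

Meetings are remembered across calls. In Line 3 we have $u\notin E$, because no element of $E$ is the tree of a conflict.

**Lemma 11.** *EXTEND terminates and restores a table. In a whole run it is called at most $\bar m+\bar m\bar n\kappa$ times, and Lines 2–13 ask $O(\bar m\bar n\kappa^2)$ coefficient queries in total. Every set $W(u,e)$ has at most $\kappa+1$ elements. If $d=0$, then at most $m$ calls add a transition and at most $n$ calls execute Line 3.*

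*Proof.* The invariant is that each $u\in T\setminus E$ has a separating set for every state it has met, except $\delta(u)$. Line 9 preserves it: the set $W(e,\delta(u))$ separates $e$ from $\delta(u)$ but not from $u$, so it separates $u$ from $\delta(u)$. The other assignments preserve it by definition. A tree added to $E$ in Line 13 is therefore separated from all earlier states. Lemma 8 gives $|E|\le\bar n$ and $|T|\le\bar m$. Each pair meets at most once, which proves termination.

Consider a period in which $\delta(u)=e$. At its start $C_u=\{z_u\}$, and $\psi_e(z_u)\ne0$ because it divides $\psi_u(z_u)$. Suppose that Line 3 adds $c$ and FIT succeeds, replacing the weight $a$ by $a'$. Then $a\psi_e$ and $a'\psi_e$ agree on the old contexts and differ on $c$. So $\psi_e(c)$ is not a multiple of $\psi_e(c')$ for any old context $c'$.

It follows that the values of $\psi_e$ on $C_u$ are nonzero and pairwise not associated. By Lemma 8, FIT fails at the latest when $|C_u|=\kappa+1$. Each pair $(u,e)$ has at most one such period, and the general bounds follow.

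If $d=0$, then $\kappa=1$ and FIT always fails in Line 3. Since $u$ has already met all states, it becomes a new state. □

It remains to implement REALIZE. Our first implementation makes no further assumption on $A$.

**Lemma 12.** *Let $\varphi$ be recognized by a given dwta over $K$ with $N$ states. With $O(\kappa n^2)$ coefficient queries one obtains either a dwta over $A$ that recognizes $\varphi$, or a tree $t$ of height $O(N^2+n)$ with $\varphi(t)\ne\psi(t)$.*

*Proof.* Call a tree *reduced* if $\varphi_u\notin A\varphi_t$ whenever $u$ is one of its subtrees and $t$ is a proper subtree of $u$. This notion depends only on $\varphi$ and costs no queries. Subtrees of reduced trees are reduced.

*Testing a pair.* Suppose that $\varphi_u\notin A\varphi_t$. Start with $C=\emptyset$. As long as some $a\in A$ satisfies $\varphi_u=a\varphi_t$ on $C$, use Lemma 6 to pick a context $c$ of height at most $4(N+1)^2$ on which this equation fails. Query $\psi(c[u])$ and $\psi(c[t])$. If an answer differs from $\varphi$, return that tree. Otherwise add $c$ to $C$.

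Whenever a further iteration follows, its scalar $a'$ is such that $a\psi_t$ and $a'\psi_t$ agree on the old contexts and differ on $c$. As in Lemma 11, the value $\psi_t(c)$ is then nonzero and not associated with an earlier one. Hence there are at most $\kappa+1$ iterations. If the test returns no tree, it proves that $\psi_u\notin A\psi_t$.

*The search.* For $B=1,2,4,\dots$, check whether there is a reduced tree of height $B+1$. If so, take the $B+1$ subtrees along one of its longest paths and test all pairs of them. By Lemma 5, some test returns a tree once $B\ge n$. So the search ends with $B\le2n$, after $O(\kappa n^2)$ queries. A returned tree has height $O(N^2+n)$.

*The automaton.* Suppose that no reduced tree has height $B+1$. Then all reduced trees have height at most $B$, and they form a finite set $R$. If $\varphi(t)\notin A$ for some $t\in R$, return $t$.

Otherwise observe that every tree $u$ satisfies $\varphi_u=a\varphi_t$ for some $a\in A$ and $t\in R$. Indeed, by (2) the residual of a tree that is not reduced is an $A$-multiple of the residual of a smaller tree. Choose such $a$ and $t$ for each $u\in\Sigma(R)$. Take $R$ as the state set, let the transition $u$ lead to $t$ with weight $a$, and give $t$ the final weight $\varphi(t)$. This is a dwta over $A$.

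By induction and (2), a tree $v$ that reaches the state $t$ with weight $b$ satisfies $\varphi_v=b\varphi_t$. Evaluation at $\Box$ shows that the dwta recognizes $\varphi$. □

With gcds we can keep the states of $H$. The next construction is a Bellman–Ford iteration with gcd in place of minimum. A gcd need not equal any of its arguments, so some work is required to extract a tree from a failed iteration.

**Lemma 13.** *Let $A$ be a gcd monoid and $K$ its monoid of fractions. Then REALIZE can be implemented so that it either returns a rescaling of $H$ over $A$ without asking a query, or asks $O(n)$ coefficient queries and returns a conflict $(c,t)$ in which $\delta(t)$ is defined and $t$ has height $O(n)$.*

*Proof.* Let $N=|E|\le n$. All transition weights of $H$ are nonzero by Definition 9. Put $g_0(p)=1$ for $p\in E$. For $1\le j\le N+1$ and $u=\sigma(p_1,\dots,p_k)\in T$, put
$$x_j(u)=\mu(u)\prod_{i=1}^k g_{j-1}(p_i),\qquad g_j(p)=\gcd\{x_j(u)\mid u\in T,\ \delta(u)=p\}.$$
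The tree $p$ is itself a transition into $p$ of weight $1$. So $g_1(p)$ divides $g_0(p)$, and by induction $g_j(p)$ divides $g_{j-1}(p)$.

If $g_N(q)\psi(q)$ and $g_{N+1}(q)/g_N(q)$ lie in $A$ for all $q\in E$, rescale $H$ by $g_N$. The new transition weights are $x_{N+1}(u)/g_N(\delta(u))\in A$, and we are done. Otherwise let $\xi\notin A$ be one of these elements. Let $\pi$ be its denominator in lowest terms, which is not a unit.

*Choosing transitions.* Process the pairs $(j,p)$ with $j\ge1$ in any order. For each pair, scan the cofactors $b=x_j(u)/g_j(p)\in A$ of the transitions $u$ into $p$. If $b$ is coprime to $\pi$, set $u_{j,p}=u$ and end this scan. Otherwise replace $\pi$ by $\gcd(\pi,b)$ and continue. Each scan selects a transition, because $\pi$ remains a nonunit and the cofactors have no common nonunit divisor. The final $\pi$ divides the denominator of $\xi$ and is coprime to all selected cofactors.

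Let $U$ be the group of fractions $b/b'$ with $b,b'\in A$ coprime to this $\pi$, and let $V$ be the monoid $UA$. Then $\xi\notin V$. Otherwise $\pi$ would divide the product of the numerator of $\xi$ and an element coprime to $\pi$, although it is coprime to both.

Define $t_{0,p}=p$ and $t_{j,p}=\sigma(t_{j-1,p_1},\dots,t_{j-1,p_k})$, where $u_{j,p}=\sigma(p_1,\dots,p_k)$. These trees have height at most $2N+1$. By induction,
$$\delta(t_{j,p})=p\qquad\text{and}\qquad h(t_{j,p})\in U\,g_j(p).\tag{3}$$

*Case 1: $\xi=g_N(q)\psi(q)$.* By (3), $S(H)(t_{N,q})$ lies in $U\xi$ and hence outside $A$. Therefore $(\Box,t_{N,q})$ is a conflict.

*Case 2: $\xi=g_{N+1}(q)/g_N(q)$.* Call $(j,p)$ *critical* if $g_j(p)/g_{j-1}(p)\notin V$. The pair $(N+1,q)$ is critical. For $j\ge2$ and $u=u_{j,p}=\sigma(p_1,\dots,p_k)$ we have
$$\frac{g_j(p)}{g_{j-1}(p)}=\frac{g_j(p)}{x_j(u)}\cdot\frac{x_{j-1}(u)}{g_{j-1}(p)}\cdot\prod_{i=1}^k\frac{g_{j-1}(p_i)}{g_{j-2}(p_i)}.$$
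The first factor is in $U$ and the second in $A$. So if $(j,p)$ is critical, then some $(j-1,p_i)$ is critical. We obtain a path of critical pairs on the levels $N+1,\dots,1$. Two of them, say $(i,p)$ and $(j,p)$ with $i<j$, have the same state.

Write $t_{j,p}=c[t_{i,p}]$ along this path. Then $\delta(c[p])=p$, and by (3) the weight $w=h(c[p])$ lies in $U\,g_j(p)/g_i(p)$. If $w$ were in $A$, then
$$\frac{g_j(p)}{g_{j-1}(p)}=\frac{g_j(p)}{g_i(p)}\cdot\frac{g_i(p)}{g_{j-1}(p)}$$
would be in $V$, although $(j,p)$ is critical. Thus $w\notin A$, and no positive power of $w$ lies in $A$.

Let $c^l$ be the $l$-fold composition of $c$. Query $v_l=\psi(z_p[c^l[p]])$ for $l=0,1,\dots$ until $v_l\ne wv_{l-1}$ for some $l\ge1$. This happens for some $l\le n$. Otherwise $v_l=w^lv_0\ne0$ for all $l\le n$, and Lemma 5 applied to the trees $c^l[p]$ would put a positive power of $w$ into $A$. The pair $(z_p[c^{l-1}],c[p])$ is the required conflict. □

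**Corollary 14.** *With either implementation of REALIZE, Algorithm 1 returns a dwta over $A$ that recognizes $\psi$. With that of Lemma 13, the result has the least possible number of states and the least possible number of transitions.*

*Proof.* By Lemma 11 the loop ends, and it ends only with the teacher's approval. In the situation of Lemma 13 we have $d=0$, and rescaling preserves states and transitions. Lemma 8 gives $|E|\le n$ and $|T|\le m$ for every choice of the target. □

## 5 An example

We learn the series of Example 4 with $A=\mathbb N$ and $K=\mathbb Q_{\ge0}$. Suppose that the first two counterexamples are $\alpha$ and $u=\sigma(\alpha,\alpha)$. The first creates the state $\alpha$. The second creates the transition $u$, with $C_u=\{\Box\}$, $\delta(u)=\alpha$, and $\mu(u)=\frac12$. Now $S(H)$ takes non-integer values on large trees, so no equivalent dwta can be submitted.

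REALIZE computes $g_1(\alpha)=\frac12$ and $g_2(\alpha)=\frac18$. Case 2 applies with $\xi=\frac14$. It yields $t_{1,\alpha}=u$, $t_{2,\alpha}=\sigma(u,u)$, and the loop $c=\sigma(\Box,u)$ of weight $\frac14$. Since $v_0=4$ and $v_1=2\ne\frac14v_0$, the pair $(\Box,\sigma(\alpha,u))$ is a conflict.

The descent of Lemma 10 has $(f_0,f_1,f_2,f_3)=(2,2,1,1)$ and arrives at the conflict $(\sigma(\alpha,\Box),u)$. On the contexts $\Box$ and $\sigma(\alpha,\Box)$, the residuals of $\alpha$ and $u$ take the values $(4,2)$ and $(2,2)$. Hence $u$ becomes a state, without any equivalence query.

Three more counterexamples supply $\sigma(\alpha,u)$, $\sigma(u,\alpha)$, and $\sigma(u,u)$. The stored separating set sends each of them to $u$ with weight $1$. The teacher approves the resulting dwta.

## 6 Complexity analysis

Let $s\ge2$ bound the size of the teacher's counterexamples. We first count queries only. To avoid the exponent $r$ in $\bar m$, we run the table on the binary encoding of trees used in [8].

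**Theorem 15.** *Let the multiplicative monoid of a commutative semiring $A$ embed into a monoid of breadth at most $d$. Then a minimal dwta over $A$ for $\psi$ can be learned with $(mr)^{O(d+1)}$ equivalence queries and $(mr)^{O(d+1)}\log s$ coefficient queries. All hypotheses are dwta over $A$, and the implied constants are absolute. In particular, polynomially many queries suffice over each semiring of Proposition 2.*

*Proof.* Let $\Sigma'$ consist of the symbols of $\Sigma$, now nullary, and one binary symbol $@$. Define
$$\operatorname{enc}(\sigma(t_1,\dots,t_k))=@(\cdots@(\sigma,\operatorname{enc}t_1)\cdots,\operatorname{enc}t_k).$$
This map is injective and at most doubles the size. Let $\psi'(\operatorname{enc}t)=\psi(t)$, and let $\psi'$ vanish on all other trees. A coefficient query for $\psi'$ costs at most one for $\psi$.

A dwta for $\psi'$ uses the target's states and one new state for each proper prefix $(\sigma,q_1,\dots,q_i)$, $0\le i<k$, of a target transition. It collects the arguments one by one and charges the weight in the last step. The new states have final weight $0$. This dwta has at most $m(r+1)$ transitions and rank at most $2$. Hence its parameters $\kappa$, $\bar n$, and $\bar m$ are all $(mr)^{O(d+1)}$.

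Maintain a table for $\psi'$, with hypothesis $H$. The series $\varphi=S(H)\circ\operatorname{enc}$ is recognized by a dwta over $\Sigma$ with the same $N$ states. Its transition $\sigma(e_1,\dots,e_k)$ is the composite of the $k+1$ transitions of $H$ that read $\sigma$ and attach $e_1,\dots,e_k$, if these exist.

In each round, apply Lemma 12 to $\varphi$ and $\psi$, and submit the dwta if one is produced. Unless it is approved, we obtain a tree $t$ with $\varphi(t)\ne\psi(t)$ and
$$\log\operatorname{size}(t)=O\big(\log s+(N^2+n)\log r\big).$$
Pass the conflict $(\Box,\operatorname{enc}t)$ to EXTEND, using the second method of Lemma 10. Lemmata 10–12 give the stated bounds. After approval the learner knows $\psi$, so choosing a minimal dwta over $A$ takes no further query. □

This theorem makes no claim about running time. Apart from the final minimization, the learner is effective whenever multiplication and equality in $K$ are computable and finite systems $ax_i=y_i$ can be decided and solved for $a\in K$ and for $a\in A$. Indeed, Lemma 6 turns the test $\varphi_u\in A\varphi_t$ into such a system.

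For time bounds we use a random access machine on which queries and weight operations have unit cost, as in [16, Sect. 6]. Here the operations are multiplication, inversion, and equality of fractions, together with gcd and the test for membership in $A$. As there, the number of digits of a weight is not counted. Trees and hypotheses are pointer structures and are passed by reference.

**Theorem 16.** *Let $A$ be a cancellative commutative semiring with gcds. Algorithm 1 learns a minimal dwta in time $O(m^2nr+ms)$. It asks at most $m+n+1$ equivalence queries and $O(mn+n\log s+n^2\log r)$ coefficient queries, and no hypothesis has more states or transitions than the target.*

*If $A$ is a semifield, then the time is $O(m(n+s))$ and there are $O(mn+n\log s)$ coefficient queries. Both time bounds also hold if the counterexamples are dags of size at most $s$.*

*Proof.* Use Lemma 13 for REALIZE. Treat its conflicts by the first method of Lemma 10 and the teacher's counterexamples by the second.

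By Lemma 11 there are at most $m+n+1$ rounds, and Lines 2–13 of EXTEND ask $O(mn)$ queries. A round that adds a transition asks $O(1)$ further queries. At most $n$ other rounds call EXTEND, and each asks $O(\log s+n\log r)$ further queries. This proves the query bound.

Store $T$ in a trie with array access, so that looking up or inserting a transition of rank $k$ takes time $O(k+1)$. Store each context with a pointer to its hole, so that filling it takes constant time. Keep the pending meetings in a queue, and keep the trees with undefined $\delta$ in a doubly linked list. Separating sets have at most two elements. Each meeting and each call of FIT therefore takes constant time, for a total of $O(mn)$.

Evaluating $H$ on a counterexample takes time $O(s)$. In the binary search, moving from $t^{(i)}$ to $t^{(j)}$ means doing or undoing $|i-j|$ pointer changes. These distances halve, so the search also takes time $O(s)$. For a dag we use the first method instead. It copies only the nodes on one path and takes time linear in the size of the dag.

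In REALIZE, computing the $g_j$ and choosing the $u_{j,p}$ takes time $O(nmr)$. The trees $t_{j,p}$ form a dag of size $O(n^2r)$. The pumping step copies the path to the hole of $z_p$ once and that of $c$ at most $n$ times, in time $O(s+n^2r)$. Since $n\le m$, a round takes time $O(nmr+s)$ apart from the meetings. The total is $O(m^2nr+ms)$.

If $A$ is a semifield, then $K=A$ and REALIZE just returns $H$, which is updated in place. Only the meetings and the teacher's counterexamples remain to be paid for. □

Over a semifield, we may rescale by $g(e)=\psi(e)^{-1}$ where $\psi(e)\ne0$, and by $g(e)=1$ elsewhere. All final weights then become $0$ or $1$. The product of the $g(e_i)$ is computed only once per transition. Hence the bound $O(m(n+s))$ also holds for the automaton model of [16].

## 7 Lower bounds

We first ask how far Theorem 16 can be extended within the cancellative semirings.

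**Theorem 17.** *Let $A$ be cancellative with an irreducible element that is not prime. It is NP-hard to decide whether a given dwta over $A$ has an equivalent dwta over $A$ with at most a given number of states. This holds for a fixed alphabet and a fixed finite set of input weights.*

*Proof.* Choose $pp'=bb'$, where $p$ is irreducible and divides neither $b$ nor $b'$. We reduce from Vertex Cover. Let $\omega$ be nullary, let $\alpha,\beta,\gamma$ be unary, and let $\sigma$ be binary. For a graph on $\{1,\dots,k\}$, write $\bar v=\gamma^{v-1}(\omega)$. Put $w_\alpha=p$ and $w_\beta=b$. For $\xi,\eta\in\{\alpha,\beta\}$, all vertices $v$, and all edges $\{u,v\}$ with $u<v$, define
$$\psi(\sigma(\bar v,\xi(\bar v)))=w_\xi,\qquad \psi(\sigma(\xi(\bar u),\eta(\bar v)))=w_\xi w_\eta b'/p.$$
All other coefficients are $0$. We claim that a minimal dwta has $2k+1+\tau$ states, where $\tau$ is the least size of a vertex cover.

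Let $X$ be a vertex cover. Use one state for each $\bar v$, reached with weight $1$. For $v\notin X$, the trees $\alpha(\bar v)$ and $\beta(\bar v)$ reach one common state with weights $p$ and $b$. We say that this state *owes* $1$. For $v\in X$, they reach two states with weight $1$, which owe $p$ and $b$, respectively.

All $\sigma$-transitions lead to one further state of final weight $1$, and all other final weights are $0$. A $\sigma$-transition of the first kind has as its weight the amount owed by its right argument. One of the second kind has the product of the two amounts owed and $b'/p$. This lies in $A$, because at least one of the amounts is $p$ or $b$. We obtain a dwta for $\psi$ with $2k+1+|X|$ states. Taking all vertices for $X$ gives the input of the reduction.

Conversely, consider any dwta over $A$ for $\psi$. By (1) and cancellativity, live trees in the same state have residuals with the same support. The value $\psi(\sigma(\bar v,\alpha(t)))$ is nonzero only for $t=\bar v$. The value $\psi(\sigma(\bar v,t))$ is nonzero only for $t\in\{\alpha(\bar v),\beta(\bar v)\}$. Finally, $\psi(t)$ is nonzero only if $t$ has root $\sigma$. So there are at least $2k+1+|X|$ states, where $X$ is the set of those $v$ for which $\alpha(\bar v)$ and $\beta(\bar v)$ reach different states.

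Let $v\notin X$, and let $q$ be the common state. Then $\rho_q(\sigma(\bar v,\Box))$ divides both $p$ and $b$, so it is a unit. Hence $p$ divides $h(\alpha(\bar v))$. If an edge had both ends $u<v$ outside $X$, then $p^2$ would divide $\psi(\sigma(\alpha(\bar u),\alpha(\bar v)))=pb'$. Then $p$ would divide $b'$, which is false. So $X$ is a vertex cover. □

To transfer this to learning, we must stop the learner from buying time by provoking huge counterexamples. We therefore allow dags as counterexamples and require hypotheses of size polynomial in that of the target. The learner of Theorem 16 accepts dags, and its hypotheses never have more states or transitions than the target.

**Corollary 18.** *Let $A$ be as in Theorem 17, encoded so that equality and products of lists are computable in polynomial time. If a polynomial-time Turing machine learns minimal dwta over $A$ under these two conventions, then $\mathrm P=\mathrm{NP}$.*

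*Proof.* We simulate a teacher for the series in the preceding proof. Its support consists of polynomially many trees of size $O(k)$, and a hypothesis can be checked on each of them. Since $A$ has no zero divisors, the support of the hypothesis is recognized by its unweighted version with the zero weights removed. A product construction and an emptiness test decide whether this support contains any further tree. If it does, they produce such a tree as a dag of polynomial size. The learner's output then reveals $\tau$ in polynomial time. □

Suppose that $A$ is cancellative and every nonzero nonunit is a product of irreducibles, as in any Noetherian domain. If all irreducibles are prime, then factorization is unique, gcds exist, and Theorem 16 applies. Otherwise Theorem 17 applies. For instance, $\mathbb Z[i]$ and $\mathbb Z[x]$ are of the first kind, whereas $\mathbb Z[\sqrt{-5}]$ and $\mathbb N[x]$ are of the second.

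The next result shows that Theorem 15 has no general polynomial-time version, even if minimality is given up. From here on learners are deterministic, and words are read as monadic trees from the leaf upwards.

**Theorem 19.** *Let $A$ be the Noetherian domain $\mathbb Q[y,z,xy,xz]\subseteq\mathbb Q[x,y,z]$, and let $k\ge1$. For every learner there is a target with at most $3k+1$ states over two letters on which it asks at least $2^k-1$ queries or submits a dwta with at least $2^k$ states. Counterexamples of size $2k+1$ suffice to force this.*

*Proof.* For $a\in\{0,1\}^k$, let $\langle a\rangle=\sum_ia_i2^{i-1}$ and $\ell_a=y+\langle a\rangle z$. Put $D=2^k-1$, and let $\operatorname{dist}$ be the Hamming distance. For $a,b\in\{0,1\}^k$ define
$$\varphi(ab)=x^{\langle a\rangle}\prod_{j\in\{0,1\}^k}\ell_j^{\,D\operatorname{dist}(j,b)}\in A,$$
and let $\varphi$ vanish on words of other lengths. Let $\psi^{(j)}$ agree with $\varphi$, except that it vanishes on all words $aj$.

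The series $\psi^{(j)}$ has a dwta over $A$ with at most $3k+1$ states. On the letter $a_i$ it charges $(x^{a_i}\ell_j)^{2^{i-1}}$. On the letter $b_i$ it charges the product of all $\ell_{j'}^D$ with $j'_i\ne b_i$, but it omits $\ell_j^D$ at the first position where $b_i\ne j_i$. It accepts after $2k$ letters if such a position has occurred.

Now let a dwta over $A$ agree with $\varphi$ on all words of length $2k$. Its weight $h(a)$ divides every $\varphi(ab)$ in $\mathbb Q[x,y,z]$. Since $\ell_b$ does not divide $\varphi(ab)$, the weight $h(a)$ is a nonzero constant times a power of $x$. It lies in $A$, so it is a constant. If $a$ and $a'$ reach the same state, then $\varphi(ab)/\varphi(a'b)$ is constant, and thus $a=a'$. The dwta therefore has at least $2^k$ states.

As long as the hypotheses have fewer states, an adversary can answer all queries according to $\varphi$, with counterexamples of length $2k$. Each answer rules out at most one $\psi^{(j)}$. After fewer than $2^k-1$ queries, two candidates remain. □

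Finally, the exponent in Theorem 15 has the right order, and some hypothesis on $A$ is necessary.

**Proposition 20.** *(i) For every $d\ge1$ there is a commutative ring of breadth at most $d$ over which, for all $k$, learning dwta with $dk+1$ transitions takes at least $k^d$ queries. (ii) Over $(\mathcal P(\mathbb N),\cup,\cap)$, learning dwta with $2k+1$ transitions takes at least $2^k$ queries.*

*Proof.* Let $Y$ be a finite set of words with fixed nonzero weights $w_y$. Suppose that for every $X\subseteq Y$, the series with value $w_y$ at $y\in X$ and $0$ elsewhere is a possible target. Then $|Y|$ queries are necessary. A coefficient query settles the membership of at most one word in $X$. An equivalence query can be answered by choosing an unsettled word and settling it so that the hypothesis is wrong there.

(i) Take variables $x_{k,X,i,a}$ for all $k$, all $X\subseteq\{1,\dots,k\}^d$, $1\le i\le d$, and $1\le a\le k$. Let $\lambda$ be the $\mathbb Q$-linear form on homogeneous polynomials of degree $d$ that maps $\prod_ix_{k,X,i,a_i}$ to $1$ if $a_1\cdots a_d\in X$, and all other monomials to $0$. Factor the polynomial ring by the ideal spanned by $\ker\lambda$ and all monomials of degree above $d$.

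Any product of $d+1$ nonunits vanishes, so the breadth is at most $d$. All monomials with $\lambda$-value $1$ become the same nonzero element. A chain of $d+1$ states that charges $x_{k,X,i,a}$ for the letter $a$ at position $i$ realizes the required series on $Y=\{1,\dots,k\}^d$.

(ii) Identify $Y=\{0,1\}^k$ with a subset of $\mathbb N$. A chain of $k+1$ states charges $X$ at the leaf and $\{y\in Y\mid y_i=a\}$ for the letter $a$ at position $i$. It assigns $X\cap\{y\}$ to the word $y$. □
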